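# A Short Proof of the SoftRank-AURC Oracle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Selective classifiers are commonly evaluated by the area under the risk-coverage curve (AURC). Zhang, Chen, Li, and Sun recently proved an oracle inequality for ensembles of confidence scorers trained with SoftRank-AURC, a smooth surrogate of this metric. Their proof analyzes the bias and the fluctuations of an average of dependent logarithmic rank weights. We give a proof that needs neither analysis. The empirical loss is exactly the area under a risk-coverage curve whose coverage is measured softly, so it can be compared with the population AURC one coverage level at a time. The comparison is deterministic, and the only outside result needed is Hoeffding's inequality for indicators. We recover the full theorem with the same logarithmic factors and explicit constants. The bound also extends to scorers with ties or unbounded densities.

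## 1 Introduction

In selective classification (SC), a prediction is accepted only when its confidence score clears a threshold. Zhang et al. [1] learn such a score by combining $T$ base scorers on $N$ calibration samples. Their training loss, SoftRank-AURC, replaces hard ranks by sigmoid comparisons at temperature $\kappa$. Their main theorem [1, Thm. 2] states that, under a regularity assumption and with probability at least $1-\delta$, the empirical minimizer $\widehat S$ over the ensemble class $\mathcal S$ satisfies

$$\mathrm{AURC}(\widehat S)\le \inf_{S\in\mathcal S}\mathrm{AURC}(S)+\widetilde O_{\rm hp}\left(\sqrt{\frac{T+\log(1/\delta)}{N}}\right)+\widetilde O\Big(\kappa\log\frac e\kappa\Big). \tag{1.1}$$

The first error term hides logarithmic factors, and the second hides the regularity constants.

The difficulty lies in the form of the loss. Each summand depends on the whole sample, and each contains a logarithm that is steepest at the most confident points. The proof in [1], the only one we know of, handles these two features through separate estimates for smoothing, bias, and concentration.

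In this paper, **we integrate over coverage levels instead of summing over samples**. At a fixed level, the dependence among the summands reduces to the choice of one threshold, and the logarithm disappears. Our contributions are

- **Rewriting** the empirical SoftRank-AURC loss exactly as an integral over soft coverage (Sec. 3.2);
- **Proving** Eq. (1.1) from this identity, one deterministic comparison, and one union bound, without using any result of [1] (App. A);
- **Extending** the theorem to arbitrary score distributions, with a smoothing error governed by the mass of intervals of length $\kappa$ (Sec. 3.3).

## 2 Technical Background & Related Work

**Basic SC setup and evaluation metric** Fix a classifier, and let $y^z=-1$ when it errs on the input $\boldsymbol x$ and $y^z=+1$ otherwise. Write $P$ for the law of $(\boldsymbol x,y^z)$, $\Omega$ for the whole space, and $M\doteq\{y^z=-1\}$ for the event of a mistake. A *scorer* $S$ is a measurable real function of $\boldsymbol x$. At coverage $c\in(0,1)$, it accepts an event $A_c$ with

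$$\{S>\tau_c\}\subseteq A_c\subseteq\{S\ge\tau_c\},\qquad P(A_c)=c, \tag{2.1}$$

where $\tau_c$ is an upper $c$-quantile of $S$ and ties at $\tau_c$ are broken by an independent coin. The selective risk is the accepted error mass divided by $c$, so

$$\mathrm{AURC}(S)\doteq\int_0^1\frac{E(c)}{c}\,dc\in[0,1],\qquad E(c)\doteq P(M\cap A_c). \tag{2.2}$$

For scorers without atoms, which are the ones whose AURC is analyzed in [1], no coin is needed and this is the definition used there.

**The one tool we cite** Let $P_N$ be the empirical distribution of $N$ iid draws $(\boldsymbol x_i,y_i^z)$ from $P$. Hoeffding's inequality [2] states that, for any fixed event $A$ and any $\varepsilon>0$,

$$\Pr\big(|P_N(A)-P(A)|>\varepsilon\big)\le 2e^{-2N\varepsilon^2}. \tag{2.3}$$

**AURC estimation and learning** Zhou et al. [3] interchange two integrals to express the population AURC as a risk with logarithmic rank weights, and they study its estimation for a fixed scorer. This formula is the starting point of [1]. We perform the same interchange in the opposite direction, on the smoothed empirical loss. We also keep two elementary ideas from [1]: a sigmoid is at least half the corresponding indicator, and the ensemble class can be discretized through its parameters.

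**Uniform convergence for threshold-based criteria** Clémençon and Vayatis [4, proof of Thm. 2] treat classification at one prescribed acceptance rate. They compare the empirical and population thresholds through the probability mass between them, and control that mass uniformly over level sets. Our comparison at a fixed coverage follows this idea. Vemuri and Srebro [5] give uniform confidence bands for precision whose width scales as $1/c$. Leqi et al. [6] deduce uniform bounds for general risk functionals from uniform estimation of distribution functions. These results concern hard thresholds and do not cover SoftRank-AURC. Our sampling lemma is a classical bracketing argument [7, Ch. 19], which we write out in full.

## 3 Our Method: Comparison at Equal Coverage

Sec. 3.1 recalls the learning problem, Sec. 3.2 derives the identity behind our proof, and Sec. 3.3 states the guarantee.

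### 3.1 Problem formulation

As in the analysis of [1], the normalized base scorers $s_1,\dots,s_T$ are fixed measurable functions with values in $(0,1)$. For $\beta>0$, the class $\mathcal S$ consists of the scorers

$$S(\boldsymbol x)=\sum_{t=1}^T\omega_t\tanh\frac{s_t(\boldsymbol x)-\gamma_t}{\beta},\qquad \omega_t\ge0,\quad \sum_{t=1}^T\omega_t\le1,\quad \gamma_t\in[0,1]. \tag{3.1}$$

Let $\sigma(u)\doteq(1+e^{-u})^{-1}$ and $\kappa\in(0,1]$. Since $1-\sigma(u)=\sigma(-u)$, the SoftRank-AURC loss of [1, Eq. (3.10)] is

$$\mathcal L_A(S)=-\frac1N\sum_{i:\,y_i^z=-1}\log\widehat\phi\big(S(\boldsymbol x_i)\big),\qquad \widehat\phi(\theta)\doteq\frac1N\sum_{j=1}^N\sigma\Big(\frac{S(\boldsymbol x_j)-\theta}{\kappa}\Big). \tag{3.2}$$

We call $\widehat\phi(\theta)$ the *soft coverage* of the threshold $\theta$.

### 3.2 The loss as an area under a curve

Soft coverage is a continuous, strictly decreasing bijection from $\mathbb R$ onto $(0,1)$, even when scores are tied. For $c\in(0,1)$, define

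$$\theta_c\doteq\widehat\phi^{-1}(c),\qquad \widehat E(c)\doteq P_N(M\cap\{S>\theta_c\}). \tag{3.3}$$

For $q\in(0,1)$ we have $-\log q=\int_0^1\mathbb I\{q<c\}\,dc/c$. Moreover, $\widehat\phi(S(\boldsymbol x_i))<c$ holds exactly when $S(\boldsymbol x_i)>\theta_c$. Substituting into Eq. (3.2) gives

$$\boxed{\ \mathcal L_A(S)=\int_0^1\frac{\widehat E(c)}{c}\,dc\ } \tag{3.4}$$

This has the same form as Eq. (2.2), so it remains to compare $\widehat E(c)$ with $E(c)$.

**Why is low coverage harmless?** Both numerators turn out to be at most $2c$, which cancels the singularity at $c=0$. The cost of a uniform error in the numerators is therefore measured by

$$h(u)\doteq\int_0^1\min\Big\{1,\frac uc\Big\}\,dc=\begin{cases}u\log(e/u)&0<u\le1,\\ 1&u\ge1.\end{cases} \tag{3.5}$$

The function $h$ is nondecreasing and subadditive, and $h(\lambda u)\le\max\{1,\lambda\}\,h(u)$ for $\lambda>0$, because the integrand has these three properties.

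### 3.3 Theoretical analysis

We measure the spread of a scorer by its Lévy concentration function at scale $\kappa$. Define

$$\rho_S\doteq\sup_{a\in\mathbb R}P(a<S\le a+\kappa),\qquad \mathcal S_L\doteq\{S\in\mathcal S:\rho_S\le L\kappa\}. \tag{3.6}$$

**Theorem 1** (Oracle inequality for SoftRank-AURC)**.** *Fix any classifier and distribution, and any $\beta>0$, $\kappa\in(0,1]$, and $\delta\in(0,1)$. Put*

$$\bar\beta\doteq\min\{\beta,1\},\qquad \Lambda\doteq\frac{8T}{\bar\beta\kappa},\qquad \varepsilon\doteq\sqrt{\frac{2T\log\Lambda+\log(1/\delta)}{N}}.$$

*With probability at least $1-\delta$, every minimizer $\widehat S$ of $\mathcal L_A$ over $\mathcal S$ and every $S\in\mathcal S$ satisfy*

$$\mathrm{AURC}(\widehat S)\le\mathrm{AURC}(S)+4h(\varepsilon)+2h(2\rho_{\widehat S})+2h(2\rho_S). \tag{3.7}$$

*On the same event, for every $L>0$ such that $\widehat S\in\mathcal S_L$,*

$$\mathrm{AURC}(\widehat S)\le\inf_{S\in\mathcal S_L}\mathrm{AURC}(S)+4\log(eN)\sqrt{\frac{2T\log\frac{8N}{\bar\beta\kappa}+\log\frac1\delta}{N}}+4\max\{1,2L\}\,\kappa\log\frac e\kappa. \tag{3.8}$$

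The proof is in App. A. The theorem relates to [1, Thm. 2] as follows.

**(1) It gives the stated bound.** Assumption 1 of [1] reads $P(a<S\le b)\le L_{a,b,S}(b-a)$ for all $S\in\mathcal S$ and all intervals. If $L$ bounds these constants on intervals of length $\kappa$, then $\mathcal S_L=\mathcal S$, and Eq. (3.8) is Eq. (1.1).

**(2) It gives the sharper form proved in [1].** The zero scorer belongs to $\mathcal S$, so a constant valid for the whole class must be large. The argument in [1, App. B.2.1] only asks that $\widehat S$ and the comparator have $L$-Lipschitz distribution functions. All such members of $\mathcal S$ lie in $\mathcal S_L$. That argument also allows comparators in the uniform closure of $\mathcal S$, which equals $\mathcal S$ by compactness of the parameter set.

**(3) The error terms are no worse.** The estimation term in Eq. (3.8) matches [1, Eq. (B.1)], with an explicit constant. The smoothing term of [1] is $6h(2L\kappa\log2)$. Ours, in Eq. (3.7), is at most $4h(2L\kappa)\le(4/\log2)\,h(2L\kappa\log2)$, and $4/\log 2<6$.

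**(4) No density is required.** Eq. (3.7) holds without any regularity assumption. It remains informative for scorers with unbounded densities or small atoms.

**Comparison with the original proof.** Tab. 1 shows what replaces each step of [1].

Table 1: Ingredients of the two proofs.

| Step in [1] | Counterpart here |
|---|---|
| Population rank formula, by Stieltjes integration (Prop. 6) | The identity in Eq. (3.4) |
| Smoothed population loss and its logarithmic error integrals (Lem. 9) | One bound on coverage, Eq. (A.2), integrated by Eq. (3.5) |
| Bias of the log-ranks, by binomial comparison and inverse moments (Lem. 10) | Not needed |
| Sensitivity of the ranks to one sample, and McDiarmid's inequality (Lem. 10) | Hoeffding's inequality for indicators |
| Lipschitz bounds for both losses, and a volumetric net (Lems. 10, 11) | Coordinatewise rounding |

## 4 Conclusion

SoftRank-AURC and the population AURC are integrals of accepted error mass against the same measure $dc/c$. Comparing the integrands handles smoothing and sampling together, and reduces the oracle inequality to estimating the probabilities of finitely many events. The ensemble structure is used only to construct and count those events.

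## 5 Limitations

Like [1], we treat the score normalization as fixed and analyze a global minimizer over the constrained class. The guarantee is useful only when the learned scorer and the comparator are spread out at scale $\kappa$. We do not reprove the auxiliary bound [1, Lem. 10] on the smoothed population loss, since that loss never enters our argument. We make no claim that the logarithmic factors are optimal.

## A Proofs for Theoretical Results

Call the sample *$D$-accurate for $S$* if

$$\big|P_N(B\cap\{S>\theta\})-P(B\cap\{S>\theta\})\big|\le D\qquad\text{for all }\theta\in\mathbb R\text{ and }B\in\{\Omega,M\}. \tag{A.1}$$

Lem. 2 turns this property into a bound on the loss, and Lem. 3 shows that it holds with high probability. Throughout, $P$ refers to a fresh draw with the sample held fixed.

### A.1 Proof of Theorem 1 (oracle inequality)

*Proof.* By Lems. 2 and 3, with probability at least $1-\delta$, every $S\in\mathcal S$ satisfies

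$$|\mathcal L_A(S)-\mathrm{AURC}(S)|\le2h(\varepsilon+2\rho_S)\le2h(\varepsilon)+2h(2\rho_S).$$

Apply this to $\widehat S$ and to $S$, and use $\mathcal L_A(\widehat S)\le\mathcal L_A(S)$. This proves Eq. (3.7).

If $T>N$, then Eq. (3.8) holds because its estimation term exceeds $1$. Otherwise $\Lambda\le8N/(\bar\beta\kappa)$. Since $\varepsilon\ge1/N$, we have $h(\varepsilon)\le\varepsilon\log(eN)$. For $S\in\mathcal S_L$, we have $h(2\rho_S)\le\max\{1,2L\}\,\kappa\log(e/\kappa)$. Insert these bounds in Eq. (3.7) and take the infimum over $\mathcal S_L$. □

### A.2 Proof of Lemma 2 (deterministic comparison)

**Lemma 2** (Comparison at equal coverage)**.** *If the sample is $D$-accurate for a scorer $S$, then*

$$|\mathcal L_A(S)-\mathrm{AURC}(S)|\le2h(D+\rho_S).$$

*Proof.* By Eqs. (2.2), (3.4) and (3.5), it suffices to show that $|\widehat E(c)-E(c)|\le2\min\{c,\,D+\rho_S\}$ for each $c\in(0,1)$.

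Since $\sigma(u)\ge\frac12\mathbb I\{u>0\}$, we have $0\le\widehat E(c)\le2\widehat\phi(\theta_c)=2c$. Also $0\le E(c)\le c$. Hence the difference is at most $2c$.

For the other bound, let $\xi$ be a random variable with distribution function $\sigma$, so that $c=\widehat\phi(\theta_c)=\mathbb E_\xi P_N(S>\theta_c+\kappa\xi)$. Replacing $P_N$ by $P$ costs at most $D$. Moving the threshold back to $\theta_c$ crosses at most $\lceil|\xi|\rceil$ intervals of length $\kappa$, and

$$\mathbb E\lceil|\xi|\rceil=\sum_{k\ge0}\Pr(|\xi|>k)=\sum_{k\ge0}\frac2{1+e^k}\le1+\frac2{1+e}+\frac2{e(e-1)}<2.$$

Therefore

$$|P(S>\theta_c)-c|\le D+2\rho_S. \tag{A.2}$$

By Eq. (2.1), one of the events $\{S>\theta_c\}$ and $A_c$ contains the other. Their symmetric difference thus has probability $|P(S>\theta_c)-c|$, and

$$|\widehat E(c)-E(c)|\le D+\big|P(M\cap\{S>\theta_c\})-P(M\cap A_c)\big|\le2D+2\rho_S.\qquad\square$$

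### A.3 Proof of Lemma 3 (sampling error)

**Lemma 3** (Accuracy of the sample)**.** *With probability at least $1-\delta$, the sample is $(\varepsilon+\rho_S)$-accurate for every $S\in\mathcal S$.*

*Proof.* Let $m\doteq\lceil2(T+1+1/\beta)/\kappa\rceil$, so that $m+1\le\Lambda$. A *grid event* is a set $\{S'>\theta'\}$, where $S'\in\mathcal S$, and $\theta'$ and all parameters of $S'$ are multiples of $1/m$. As $|S'|<1$, thresholds outside $[-1,1]$ give no new events. So there are at most $(m+1)^{2T}(2m+1)\le2\Lambda^{2T+1}$ grid events. By Eq. (2.3) and a union bound,

$$|P_N(B\cap A)-P(B\cap A)|\le\varepsilon\qquad\text{for all grid events }A\text{ and }B\in\{\Omega,M\}, \tag{A.3}$$

except with probability $8\Lambda^{2T+1}e^{-2N\varepsilon^2}=8\Lambda^{1-2T}\delta^2\le\delta$. The last step uses $\Lambda\ge8$.

Assume Eq. (A.3), and take any $S\in\mathcal S$ and $\theta\in\mathbb R$. Round the parameters of $S$ and the number $\theta+\kappa/2$ down to multiples of $1/m$, obtaining $S'\in\mathcal S$ and $\theta'$. Because $\tanh$ is $1$-Lipschitz and bounded by $1$, and $\sum_t\omega_t\le1$,

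$$\big|(S'-\theta')-(S-\theta-\kappa/2)\big|\le\frac{T+1/\beta+1}{m}\le\frac\kappa2.$$

The grid event $A=\{S'>\theta'\}$ therefore satisfies $\{S>\theta+\kappa\}\subseteq A\subseteq\{S>\theta\}$. The two outer events differ in probability by at most $\rho_S$, so

$$\begin{aligned}
P_N(B\cap\{S>\theta\})&\ge P(B\cap A)-\varepsilon\ge P(B\cap\{S>\theta\})-\rho_S-\varepsilon,\\
P_N(B\cap\{S>\theta+\kappa\})&\le P(B\cap A)+\varepsilon\le P(B\cap\{S>\theta+\kappa\})+\rho_S+\varepsilon.
\end{aligned}$$

Since $\theta$ is arbitrary, these are the two sides of Eq. (A.1). □

This completes the proof of Thm. 1.

**Remark 4** (Data-dependent temperatures)**.** As in [1, Lem. 10], we fixed $\beta$ and $\kappa$ before sampling. With $2\varepsilon$ in place of $\varepsilon$, Eq. (3.7) holds for all $\beta>0$ and $\kappa\in(0,1]$ on a single event.

To see this, for each $m\ge7$ let the slope $1/\beta$ be one more grid parameter, ranging over the multiples of $1/m$ in $[0,m]$. This gives at most $2(m+1)^{2T+3}$ grid events. Require Eq. (A.3) for them with tolerance $\varepsilon_m\doteq\sqrt{(4T\log(m+1)+\log(1/\delta))/N}$. The total failure probability is at most $\sum_{m\ge7}8\delta(m+1)^{-3}<\delta$. Rounding the slope adds at most $1/m$ to the approximation error, so the proof of Lem. 3 applies with $m=\lceil2(T+2+1/\beta)/\kappa\rceil$. For this choice, $m+1\le\Lambda^2$, and hence $\varepsilon_m\le2\varepsilon$.
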